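# A short proof of the duality theorem for linear programming in measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the duality theorem of Wen and Wu for linear programming in measure spaces (LPM) over compact Hausdorff spaces: if the dual problem (DLPM) has a finite value and a strictly feasible point, then LPM is solvable and the two values agree. The proof defines one sublinear functional and shows that any linear functional below it is an optimal measure. Its only tools are the Riesz representation theorem and the most basic form of the Hahn–Banach theorem, whose proof is included.

**Key words:** duality theory, linear programming in measure spaces, Slater condition, sublinear functionals

## 1. Introduction

Let $A$ be a linear map between ordered vector spaces, each paired with a second space, and let $A^*$ be its adjoint. Data $h$ and $\nu$ then determine two linear programs:

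$$
\begin{array}{lll}
\text{(LP):} & \text{minimize } \langle \mu,h\rangle & \text{subject to } A\mu\geqslant \nu \text{ and } \mu\geqslant 0;\\[2pt]
\text{(DLP):} & \text{maximize } \langle \nu,g\rangle & \text{subject to } A^*g\leqslant h \text{ and } g\geqslant 0.
\end{array}
$$

In [10], Wen and Wu (2004) studied the case in which $\mu,\nu$ are measures and $h,g$ are continuous functions on compact Hausdorff spaces. Their main duality result [10, Theorem 2.2] assumes that (DLP) has a finite value and a strictly feasible point (Slater's condition). It concludes that (LP) is solvable and has the same value. The algorithms in [10] do not depend on this theorem, and we do not treat them here.

Several routes to the theorem are known. Wen and Wu deduce it from a result of Kretschmer (1961) [4], which rests on the weak closedness of an auxiliary cone. The textbook argument, as in Luenberger (1969) [5, Chapter 8], separates two convex sets in a product space, one of them having an interior point. It then shows that the hyperplane is not vertical and normalizes it. Shapiro (2001) [7] uses conjugate duality and the continuity and subdifferentiability of a perturbed value function. Khanh, Khoa and Mo (2026) [2] dispense with topology by means of algebraic cores and algebraic separation theorems.

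The closest work is that of Simons (2007, 2011) [8, 9], who obtains multipliers from linear minorants of sublinear functionals. His proof of a general duality formula [9, Theorems 4 and 7] has three stages. It extracts a seminorm from the interiority hypothesis, proves a penalty estimate in that seminorm, and uses the estimate to build a second sublinear functional. Edwards (2010) [1] also applied the Hahn–Banach theorem directly, to prove Monge–Kantorovich duality.

In the present paper we show that the first two of these stages can be omitted. After the dual constraint is made homogeneous, it defines a sublinear functional on its own, and Slater's condition serves only to make a certain set nonempty. A single inequality then gives positivity, feasibility and optimality. In comparison with the proofs above, there is no closedness to establish, no vertical hyperplane to exclude, no continuity of a value function to prove, and no norm estimate.

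The underlying device is classical, and our contribution is the shortened argument. Our functional is formula (1) of [9], with the real valued sublinear functional there replaced by the function equal to $0$ on the negative cone and $+\infty$ elsewhere. It is also the directional derivative of a perturbed value function, and taking a linear minorant of such a derivative is a standard way to find a subgradient. The proof uses neither description.

Section 2 contains the proof, and Section 3 gives two examples.

## 2. Absence of an LPM duality gap under Slater's condition

Let $X$ and $Y$ be compact Hausdorff spaces. For such a space $T$, we write $C(T)$ for the continuous real functions and $M(T)$ for the finite signed regular Borel measures. Their nonnegative elements form the cones $C^+(T)$ and $M^+(T)$, and $\langle\mu,f\rangle:=\int_T f\,d\mu$.

Fix $\nu,\nu^*\in M(Y)$, $\phi\in C(X\times Y)$ and $h\in C(X)$. As in [10], define $A:M(X)\to M(Y)$ and $A^*:C(Y)\to C(X)$ by

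$$
A\mu(B):=\int_B\int_X\phi(x,y)\,d\mu(x)\,d\nu^*(y),\qquad
A^*g(x):=\int_Y g(y)\phi(x,y)\,d\nu^*(y),
$$

where $B$ ranges over the Borel subsets of $Y$. Fubini's theorem gives $\langle A\mu,g\rangle=\langle\mu,A^*g\rangle$. The two problems are

$$
\begin{array}{lll}
\text{LPM:} & \text{minimize } \langle \mu,h\rangle & \text{subject to } \mu\in M^+(X) \text{ and } A\mu\geqslant \nu;\\[2pt]
\text{DLPM:} & \text{maximize } \langle \nu,g\rangle & \text{subject to } g\in C^+(Y) \text{ and } A^*g\leqslant h.
\end{array}
$$

Their optimal values are denoted by $V(\mathrm{LPM})$ and $V(\mathrm{DLPM})$. Feasible $\mu$ and $g$ satisfy $\langle\nu,g\rangle\leqslant\langle A\mu,g\rangle=\langle\mu,A^*g\rangle\leqslant\langle\mu,h\rangle$, so

$$
V(\mathrm{DLPM})\leqslant V(\mathrm{LPM}). \tag{1}
$$

We use the Riesz representation theorem in the following form [6, Theorems 2.14 and 6.19]: *a linear functional on $C(T)$ that is nonnegative on $C^+(T)$ is represented by exactly one measure in $M(T)$, and this measure belongs to $M^+(T)$.* In particular, a measure $\sigma\in M(T)$ is nonnegative if $\langle\sigma,f\rangle\geqslant0$ for all $f\in C^+(T)$.

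A real valued function $p$ on a real vector space is *sublinear* if $p(f+f')\leqslant p(f)+p(f')$ and $p(\lambda f)=\lambda p(f)$ for all $f,f'$ and all $\lambda>0$. The next lemma is the basic Hahn–Banach theorem. For completeness we recall its known proof by minimal sublinear functionals; see König (1982) [3] and the references given for [9, Lemma 3].

**LEMMA 2.1.** *For every sublinear $p$ there is a linear functional $L\leqslant p$.*

*Proof.* Every sublinear $q\leqslant p$ satisfies $q(f)\geqslant-q(-f)\geqslant-p(-f)$. Hence the infimum of a chain of such functionals is finite and sublinear, and Zorn's lemma gives a minimal one, $L$. For a fixed vector $a$, the functional

$$
f\mapsto\inf_{s\geqslant0}\,[L(f+sa)-sL(a)]
$$

lies between $-L(-f)$ and $L(f)$ and is sublinear, so it equals $L$. Taking $s=1$ gives $L(f)+L(a)\leqslant L(f+a)$. Thus $L$ is additive and positively homogeneous, hence linear. ∎

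**THEOREM 2.2** (Wen and Wu [10, Theorem 2.2]). *Assume that $V(\mathrm{DLPM})$ is finite and that some $g^*\in C^+(Y)$ satisfies*

$$
A^*g^*(x)<h(x)\quad\text{for all }x\in X. \tag{2}
$$

*Then* LPM *has an optimal solution, and $V(\mathrm{LPM})=V(\mathrm{DLPM})$.*

*Proof.* Put $v:=V(\mathrm{DLPM})$. For $f\in C(X)$, let $p(f):=\inf S(f)$, where

$$
S(f):=\{\,tv-\langle\nu,g\rangle:\ t>0,\ g\in C^+(Y),\ f\leqslant th-A^*g\,\}. \tag{3}
$$

These sets have three properties.

(i) $S(f)\neq\emptyset$. Indeed, $h-A^*g^*$ has a positive minimum on $X$, so we may take $g=tg^*$ with $t$ large.

(ii) $S(0)\subseteq[0,\infty)$, because $A^*g\leqslant th$ makes $g/t$ feasible for DLPM.

(iii) $S(f)+S(f')\subseteq S(f+f')$ and $S(\lambda f)=\lambda S(f)$ for $\lambda>0$, by adding and scaling the pairs $(t,g)$.

In particular $S(f)+S(-f)\subseteq[0,\infty)$ with both sets nonempty, so $p(f)$ is finite. By (iii), $p$ is sublinear. Let $L\leqslant p$ be linear, as in Lemma 2.1.

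For $t>0$, $g\in C^+(Y)$ and $u\in C^+(X)$, the inequality $L(f)\leqslant p(f)$ at $f=th-A^*g-u$ gives

$$
tL(h)-L(A^*g)-L(u)\leqslant tv-\langle\nu,g\rangle. \tag{4}
$$

Letting $t\downarrow0$ shows that (4) also holds for $t=0$. Setting two of the three variables $t,g,u$ equal to zero in turn, we obtain

$$
L(u)\geqslant0,\qquad L(A^*g)\geqslant\langle\nu,g\rangle,\qquad L(h)\leqslant v.
$$

By the first inequality and the Riesz theorem, $L=\langle\mu,\cdot\rangle$ for some $\mu\in M^+(X)$. The second says that $\langle A\mu-\nu,g\rangle\geqslant0$ for all $g\in C^+(Y)$, so $\mu$ is feasible. The third, together with (1), gives $v\leqslant V(\mathrm{LPM})\leqslant\langle\mu,h\rangle\leqslant v$. ∎

As in [10, Corollary 2.3], condition (2) is automatic when DLPM is feasible and $h$ has a strict constant sign.

**COROLLARY 2.3.** *Assume that* DLPM *is feasible with finite value, and that $h$ is positive everywhere or negative everywhere on $X$. Then* LPM *has an optimal solution, and $V(\mathrm{LPM})=V(\mathrm{DLPM})$.*

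*Proof.* If $h>0$, then (2) holds with $g^*=0$. If $h<0$ and $g$ is feasible for DLPM, then $A^*(2g)\leqslant2h<h$, so (2) holds with $g^*=2g$. ∎

The construction in Theorem 2.2 produces every optimal measure.

**COROLLARY 2.4.** *Under the assumptions of Theorem 2.2, a measure $\mu\in M(X)$ is optimal for* LPM *if and only if $\langle\mu,f\rangle\leqslant p(f)$ for all $f\in C(X)$.*

*Proof.* Sufficiency was shown in the proof of Theorem 2.2. Conversely, if $\mu$ is optimal and $(t,g)$ is as in (3), then

$$
\langle\mu,f\rangle\leqslant t\langle\mu,h\rangle-\langle A\mu,g\rangle\leqslant tv-\langle\nu,g\rangle.
$$

Taking the infimum over $(t,g)$ gives the result. ∎

## 3. Examples

In this section we compute $p$ for one problem, and show where the proof stops when (2) fails. We write $\delta_x$ for the unit mass at $x$.

**EXAMPLE 3.1.** Take the data of [10, Example 2.4]. Here $X=\{1,2,\ldots\}\cup\{\infty\}$ is the one point compactification of the positive integers, $Y=\{1,2\}$, and

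$$
h=1,\qquad \nu=\delta_1-\delta_2,\qquad \nu^*=\delta_1+\delta_2,\qquad \phi(x,y)=(-1)^{y+1}/x,
$$

with $1/\infty:=0$. The number $r:=g(1)-g(2)$ ranges over $\mathbb R$ as $g$ ranges over $C^+(Y)$, and we have $A^*g(x)=r/x$ and $\langle\nu,g\rangle=r$. Thus $v=1$, condition (2) holds with $g^*=0$, and

$$
p(f)=\inf\{\,t-r:\ t>0,\ r\in\mathbb R,\ f(x)\leqslant t-r/x\text{ for all }x\in X\,\}.
$$

The constraint at $x=1$ gives $p(f)\geqslant f(1)$. The choice $t=r+f(1)$ is admissible for large $r$, since then $t-r/x\geqslant f(1)+r/2$ for $x\neq1$. Hence $p(f)=f(1)$. By Corollary 2.4, $\delta_1$ is the unique optimal measure, as found in [10].

**EXAMPLE 3.2.** The following standard example shows that (2) cannot simply be dropped. Let $X=[0,1]$, let $Y$ be a single point, and let $\nu=\nu^*$ be the unit mass. Take $\phi(x,y)=x$ and $h(x)=x^2$. Only $g=0$ is feasible for DLPM, so $v=0$.

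Problem LPM is to minimize $\int x^2\,d\mu$ subject to $\mu\geqslant0$ and $\int x\,d\mu\geqslant1$. The measures $n\delta_{1/n}$ show that its value is $0$. This value is not attained, because a nonnegative measure of zero cost is concentrated at $0$ and is therefore infeasible. In the proof of Theorem 2.2, properties (ii) and (iii) still hold, but (i) fails: $S(f)$ is empty whenever $f(0)>0$.
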